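# Input-constrained distributed MPC with a size-independent horizon: a spectral test for lattices of dimension at most three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed model predictive control (MPC) usually presupposes a feasible initial trajectory. We ask when, under decoupled input constraints, every bound on the local initial states admits a feasible horizon that is independent of the number of subsystems. For identical linear subsystems on periodic grids of dimension $d\le3$, this holds if and only if, at every spatial frequency, the system is stabilisable and has no eigenvalue outside the closed unit disc. Under this condition, the inputs can be chosen linear in the initial state if $d\le 2$. For $d=3$, they can be so chosen if and only if no undamped eigenvalue branch has a phase with nonsingular Hessian. For non-identical subsystems forming uniformly neutrally stable and uniformly stabilisable networks, size-independent horizons exist for $d\le2$ but need not exist for $d=3$. Whenever they exist, a non-iterative multi-step MPC scheme is semi-globally exponentially stabilising, with communication range and decay estimate independent of the network size. The scheme requires noise-free, persistently exciting input-output data of locally controllable and uniformly observable subsystems.

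**Keywords:** predictive control, distributed control, input constraints, large-scale systems, data-based control.

## 1. Introduction

A main reason for using model predictive control (MPC) is that it handles constraints. In a network, distributed MPC replaces the central optimisation problem by local ones, so that the effort per subsystem need not grow with the number $M$ of subsystems. The Fundamental Lemma of Willems et al. (2005) allows the local predictions to be built from data (Allibhoy and Cortés, 2021; Amo Alonso et al., 2022). Building on Dunbar (2007), Köhler et al. (2022) obtained a non-iterative scheme of this kind for weakly coupled linear systems with decoupled input constraints.

The local problems are independent of $M$ only if the prediction horizon is. The horizon, in turn, must be long enough for a feasible trajectory to exist at the first time step. Köhler et al. (2022) assume that such a trajectory is given. This leaves a basic question. *If every subsystem starts within distance $R$ of the origin, is there a sufficient horizon that depends on $R$ but not on $M$?*

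For a single system, the answer is classical. Bounded inputs can stabilise all initial states if and only if the system is stabilisable and has no eigenvalue outside the closed unit disc (Sontag, 1984; Yang et al., 1997). On bounded sets, this is achieved by MPC (Zheng and Morari, 1995) and equally by linear low-gain feedback (Lin and Saberi, 1995). These results are not uniform in the state dimension.

Related infinite-dimensional results concern input energy (Priola and Zabczyk, 2003; van Neerven, 2005) or unconstrained spatially invariant systems (Bamieh et al., 2002). Work on large networks also covers saturation in localised synthesis (Yu and Ho, 2020) and data-driven stabilisation of infinite networks (Zaker et al., 2026). We are not aware of an answer to the question above.

The difficulty is focusing. On a $d$-dimensional grid, lossless dynamics can concentrate the energy of about $t^d$ subsystems in one of them within $t$ steps. The amplitude is then of order $t^{d/2}$. For $d=3$, this grows faster than the accumulated input of a bounded actuator.

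In this paper, we prove three results for periodic grids, none of which needs weak coupling.

- For identical subsystems and $d\le3$, the classical condition, imposed at every spatial frequency, is necessary and sufficient for size-independent horizons. We also determine exactly when linear control suffices (Theorem 8). It does not suffice for the undamped cubic mass-spring lattice. Thus Sontag's theorem carries over to these lattices, whereas the low-gain theorem does not.
- For non-identical subsystems, uniform neutral stability and uniform stabilisability suffice if $d\le2$. For $d=3$, there are lossless, fully actuated networks and bounded initial states for which every admissible input leads to a peak of order $\sqrt M$ (Theorem 9).
- If size-independent horizons exist and the data and observability conditions of Assumption 1 hold, a non-iterative data-driven scheme is semi-globally exponentially stabilising, uniformly in $M$ (Theorem 10). Unlike the scheme of Köhler et al. (2022), it shares data and messages over several hops. Their number depends on $R$ but not on $M$.

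The main tool is an inequality showing that a dispersive wave cannot be strongly focused at two different times (Lemma 5(iii)). A localisation argument in frequency reduces general subsystem dynamics, including Jordan blocks and eigenvalue crossings, to scalar waves. The scheme averages overlapping local solutions, an idea used by Floréen et al. (2008) for max-min linear programs.

## 2. Preliminaries

The Euclidean norm and its induced matrix norm are denoted by $|\cdot|$, and $^*$ is the conjugate transpose. For a network signal $x=(x^i)$, we write
$$\|x\|_\infty=\sup_i|x^i|,\qquad \|x\|_1=\sum_i|x^i|,\qquad \langle p,x\rangle=\sum_i(p^i)^*x^i,\qquad \|x\|_2^2=\langle x,x\rangle .$$
Induced norms carry the same subscripts. The stacked vector of $w_a,\dots,w_b$ is $w_{[a,b]}$. The Hankel matrix $H_L(w)$ has the windows of length $L$ of $w$ as its columns, and $w$ is persistently exciting of order $L$ if $H_L(w)$ has full row rank. Constants $C$ may change from line to line.

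Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. For a smooth scalar or matrix function $f(\theta)=\sum_{j\in\mathbb Z^d}f_je^{-\mathrm ij\cdot\theta}$, set
$$\|f\|_{\mathcal A}=\sum_j|f_j|,\qquad (T_fx)^i=\sum_jf_jx^{i-j}.$$
Then $T_fT_g=T_{fg}$, and $T_f$ has norm at most $\|f\|_{\mathcal A}$ on $\ell^1$ and on $\ell^\infty$.

We use three standard facts. For the first two, see Hörmander (1983, Section 7.7). For the third, see Bochnak et al. (1998, Sections 2.9 and 9.1).

**(F1) Non-stationary phase.** Let $\omega,\chi:\mathbb T^d\to\mathbb R$ be smooth and $\Lambda=1+2\max|\nabla\omega|$. The Fourier coefficients $k_t(j)$ of $\chi e^{\mathrm it\omega}$ satisfy $|k_t(j)|\le C|j|^{-8}$ for $t\ge1$ and $|j|\ge\Lambda t$.

**(F2) Stationary phase.** Let $\omega$ be real and smooth near a compact set $Z\subset\mathbb T^3$, with $\det\nabla^2\omega\ne0$ on $Z$. There are $C$ and $N_0$ such that, for $t\ge1$ and every smooth $a$ supported in $Z$, all Fourier coefficients of $ae^{\pm\mathrm it\omega}$ are bounded by $Ct^{-3/2}\|a\|_{C^{N_0}}$.

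**(F3) Cell decomposition.** Given finitely many semialgebraic functions on $\mathbb R^d$, there is a finite partition of $\mathbb R^d$ into connected, embedded, semialgebraic analytic submanifolds, called cells, on each of which every function is analytic and has constant sign.

## 3. Data-driven distributed MPC on growing networks

### 3.1 Distributed system representation

The subsystems are indexed by $\mathcal V=(\mathbb Z/S\mathbb Z)^d$ with $S\ge3$, so that $M=S^d$. Distances in $\mathcal V$ are taken in the maximum norm. The neighbours $j\in\mathcal N_i$ of subsystem $i$ are at distance one from it. As in Köhler et al. (2022), the dynamics are
$$x^i_{t+1}=A_{ii}x^i_t+B_{ii}u^i_t+\sum_{j\in\mathcal N_i}B_{ij}y^j_t,\qquad y^i_t=C_{ii}x^i_t+D_{ii}u^i_t,\tag{1}$$
with $x^i_t\in\mathbb R^n$. Eliminating the outputs gives $x_{t+1}=Ax_t+Bu_t$, where $A$ and $B$ only connect subsystems at distance at most one. An input is *admissible* if $\|u_t\|_\infty\le1$ for all $t$.

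A *family* is a set of such networks with common $d$, common local dimensions and uniformly bounded local matrices. A *lattice* is a family with one network for each $S\ge3$, in which the neighbour offsets are fixed and the matrices depend only on $j-i$. For a lattice, $A=T_{\hat A}$ and $B=T_{\hat B}$ with trigonometric polynomials $\hat A,\hat B$ that have real coefficients. These operators also act on signals on $\mathbb Z^d$.

Let $y^{-i}$ stack the outputs of the neighbours of $i$. Set $w^i=(u^i,y^{-i},y^i)$, and define the extended state $\xi^i_t=w^i_{[t-n,t-1]}$. Each subsystem has a noise-free recorded trajectory $w^{i,\mathrm d}$. The following assumption, in which $L$ is the prediction horizon, is needed only for the MPC scheme.

**Assumption 1.**

1. The $n$-step observability matrices of the pairs $(A_{ii},C_{ii})$ have left inverses that are bounded uniformly over the family.
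2. Each subsystem is controllable from $(u^i,y^{-i})$.
3. The recorded signal $(u^{i,\mathrm d},y^{-i,\mathrm d})$ is persistently exciting of order $L+2n$.

By the first item, $\xi_t^i$ determines $x_t^i$, and there is a uniform constant $c_{\mathrm o}$ with
$$\|x_t\|_\infty\le c_{\mathrm o}\|\xi_t\|_\infty.\tag{2}$$

**Lemma 2** (Willems et al., 2005; cf. Köhler et al., 2022). Under Assumption 1, $w^i_{[-n,L-1]}$ is a trajectory of subsystem $i$, with $y^{-i}$ regarded as an input, if and only if it lies in the image of $H_{L+n}(w^{i,\mathrm d})$.

### 3.2 Scalable feasibility

**Definition 3.** A family is *scalably feasible* if for every $\delta>0$ there is an $L$ such that, for every network in the family and every $x_0$, some input achieves
$$\max_{0\le k<L}\|u_k\|_\infty\le\delta\|x_0\|_\infty,\qquad\|x_L\|_\infty\le\delta\|x_0\|_\infty.\tag{3}$$
It is *linearly scalably feasible* if, for each network, this input can be chosen as a linear function of $x_0$.

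By scaling, scalable feasibility says that for all $R,\varepsilon>0$, one horizon suffices to steer every state with $\|x_0\|_\infty\le R$ admissibly into the set $\|x\|_\infty\le\varepsilon$. Replacing the unit input balls by sets lying between two fixed balls around the origin gives the same notion.

Scalable feasibility is therefore necessary for semi-global stabilisation with a decay estimate independent of $M$, by any controller. Linear scalable feasibility is necessary for achieving this with linear controllers that stay within the input bounds. This includes centralised, time-varying and dynamic controllers with zero initial internal state.

We call a family *uniformly stabilisable* if there are $c\ge1$, $\rho\in(0,1)$ and, for each network, a matrix $K$ with $\|K\|_\infty\le c$ and $\|(A+BK)^t\|_\infty\le c\rho^t$ for all $t\ge0$. For such families it suffices to study full actuation.

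**Lemma 4.** Consider a uniformly stabilisable family. Suppose that
$$A^Lx_0+\sum_{t=0}^{L-1}A^{L-1-t}v_t=0\tag{4}$$
with $\|v_t\|_\infty\le\eta\|x_0\|_\infty$. Then an input depending linearly on $v$ achieves (3) with $\delta=c^2\eta/(1-\rho)$.

**Proof.** Let $z_0=x_0$ and $z_{t+1}=Az_t+v_t$, so that $z_L=0$. Apply $u_t=Ke_t$, where $e_t=x_t-z_t$. Then $e_0=0$ and $e_{t+1}=(A+BK)e_t-v_t$. Hence $\|e_t\|_\infty\le c\eta\|x_0\|_\infty/(1-\rho)$, and $x_L=e_L$. ∎

### 3.3 Optimisation problem and distributed MPC scheme

Fix $R>0$, a horizon $L\ge n$ and a range $W\in\mathbb N$. Let $Q_W=\{-W,\dots,W\}^d$, and let $\mathcal P_b\subseteq\mathcal V$ be the image of $b+Q_W$. At time $t$, subsystem $b$ solves
$$
\begin{aligned}
\min\ \ &\gamma\quad\text{subject to, for all }j\in\mathcal P_b,\\
&H_{L+n}(w^{j,\mathrm d})\,\alpha^j=\bar w^j_{[-n,L-1]},\qquad \bar w^j_{[-n,-1]}=\xi^j_t,\\
&|\bar u^j_k|\le\gamma\quad(0\le k<L),\qquad |\bar w^j_{[L-n,L-1]}|\le R\gamma/4 .
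\end{aligned}\tag{5}
$$
The variables are $\gamma$, the vectors $\alpha^j$ and the predictions $\bar w^j=(\bar u^j,\bar y^{-j},\bar y^j)$. Each predicted output is one variable, shared by all constraints in which it occurs. Future outputs of subsystems outside $\mathcal P_b$ are free.

Problem (5) is a second-order cone program. It minimises a norm of the inputs and terminal windows over an affine space, so its minimum is attained whenever it is feasible. Let $\bar u^j(b)$ denote the inputs of any minimiser.

**Algorithm 1.** The data $w^{j,\mathrm d}$ are shared once within distance $W$. At the times $t=0,L,2L,\dots$, all subsystems do the following in parallel.

1. Subsystem $b$ collects $\xi^j_t$ for $j\in\mathcal P_b$, solves (5), and sends $\bar u^j(b)$ to subsystem $j$.
2. Subsystem $j$ applies
$$u^j_{t+k}=\frac1{(2W+1)^d}\sum_{a\in Q_W}\bar u^j_k(j+a),\qquad 0\le k<L.\tag{6}$$

## 4. Feasibility and closed-loop guarantees

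We first estimate scalar undamped modes. We then decide scalable feasibility for lattices, turn to non-identical subsystems, and finally analyse Algorithm 1.

### 4.1 Estimates for undamped modes

Parts (i) and (ii) below are variants of classical multiplier estimates (cf. Brenner et al., 1975; Seeger et al., 1991). Part (iii) is the step that separates nonlinear from linear control. An estimate using only one time would carry the factor $t^{3/2}$, whose reciprocal is summable. Two times give the factor $t^{3/4}$, whose reciprocal is not.

**Lemma 5.** Let $d\le3$, let $\omega,\chi:\mathbb T^d\to\mathbb R$ be smooth, and let $t\ge1$ be an integer. The following hold with constants independent of $t$.

(i) Let $Z$ be a compact subset of a smooth submanifold of $\mathbb T^d$ of dimension at most two. There are smooth functions $\psi_t$, each equal to one near $Z$, such that $\|\psi_te^{\mathrm it\omega}\|_{\mathcal A}\le Ct$. They can be chosen independently of $\omega$, and $\|\psi_tG^3\|_{\mathcal A}\to0$ as $t\to\infty$ for every smooth square matrix function $G$ that vanishes on $Z$.

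(ii) Let $d=3$. Suppose that $-\nabla\omega(\operatorname{supp}\chi)$ lies in the graph of a smooth function $\Gamma:\mathbb R^2\to\mathbb R$ of two of the coordinates. Then $\|\chi e^{\mathrm it\omega}\|_{\mathcal A}\le Ct$.

(iii) Let $d=3$, let $\det\nabla^2\omega\ne0$ on $\operatorname{supp}\chi$, and set $U=T_{e^{\mathrm i\omega}}$. Then, for all $p\in\ell^1(\mathbb Z^3)$,
$$\|T_\chi p\|_1\le Ct^{3/4}\big(\|U^{-t}p\|_1+\|U^{-2t}p\|_1\big).\tag{7}$$

**Proof.** (i) Put $r=t^{-1/2}$. Suppose that $f$ is supported in a cube of side $O(r)$ and that $|\partial^\alpha f|\le\beta r^{-|\alpha|}$ for $|\alpha|\le4$. Integration by parts gives $|f_j|\le C\beta r^d(1+r|j|)^{-4}$, and hence
$$\|f\|_{\mathcal A}\le C\beta.\tag{8}$$

Take a smooth partition of unity on a grid of spacing comparable to $r$. Its members $\varphi$ are supported in cubes of side $O(r)$ and satisfy $|\partial^\alpha\varphi|\le C_\alpha r^{-|\alpha|}$. Let $\psi_t$ be the sum of those members whose support meets $Z$. There are $O(r^{-2})=O(t)$ of them, and $\psi_t=1$ near $Z$.

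For such a $\varphi$, choose $k\in\mathbb Z^d$ nearest to the value of $t\nabla\omega$ at the centre of its cube. On this cube, the phase $t\omega-k\cdot\theta$ has gradient $O(r^{-1})$ and higher derivatives $O(r^{-2})$. Multiplication by $e^{\mathrm ik\cdot\theta}$ preserves $\|\cdot\|_{\mathcal A}$. Thus (8) gives $\|\varphi e^{\mathrm it\omega}\|_{\mathcal A}\le C$.

Moreover, $|\partial^\alpha G|\le Cr^{1-|\alpha|}$ on the cube for $|\alpha|\le 4$, so (8) gives $\|\varphi G^3\|_{\mathcal A}\le Cr^3$. Summation over $\varphi$ proves both claims.

(ii) Let $k_t$ and $\Lambda$ be as in (F1), and order the coordinates so that the graph is $y_3=\Gamma(y_1,y_2)$. Choose $h\in C_c^\infty(\mathbb R^3)$ with $h(y)=y_3-\Gamma(y_1,y_2)$ for $|y|\le\Lambda$. Write $h(y)=\int g(\zeta)e^{\mathrm i\zeta\cdot y}\,\mathrm d\zeta$ with a Schwartz function $g$. By Taylor's theorem, uniformly in $\theta$,
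$$
\begin{aligned}
\sum_jh(j/t)k_t(j)e^{-\mathrm ij\cdot\theta}&=\int g(\zeta)\,\chi(\theta-\zeta/t)\,e^{\mathrm it\omega(\theta-\zeta/t)}\,\mathrm d\zeta\\
&=\chi(\theta)e^{\mathrm it\omega(\theta)}h(-\nabla\omega(\theta))+O(1/t).
\end{aligned}
$$
The first term in the last line vanishes by assumption. Parseval's identity therefore gives
$$\sum_j\big(1+t^2h(j/t)^2\big)|k_t(j)|^2\le C.$$
For $|j|\le\Lambda t$ we have $th(j/t)=j_3-t\Gamma(j_1/t,j_2/t)$. Summing first over $j_3$ shows that
$$\sum_{|j|\le\Lambda t}\big(1+t^2h(j/t)^2\big)^{-1}\le Ct^2.$$
By the Cauchy–Schwarz inequality, $\sum_{|j|\le\Lambda t}|k_t(j)|\le Ct$. The remaining coefficients have a bounded sum by (F1).

(iii) Choose a smooth $\varphi\ge0$ with support in $|y|\le3$ and with $\varphi\ge1$ on $[0,1]^3$. For $b\in\mathbb Z^3$, define
$$\varphi_b(j)=\varphi(j/t-b),\qquad\Delta_b(j)=1+|j/t-b|,\qquad J_b=(T_\chi U^{2t})^*\,\varphi_b\,T_\chi U^t,$$
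where $\varphi_b$ acts by multiplication. We claim that the entries of $J_b$ satisfy
$$|J_b(i,j)|\le Ct^{-3/2}\Delta_b(i)^{-4}\Delta_b(j)^{-4}.\tag{9}$$

Write $\varphi(y)=\int g(\zeta)e^{\mathrm i\zeta\cdot y}\,\mathrm d\zeta$ with a Schwartz function $g$, and let $E_\zeta$ be multiplication by $e^{\mathrm i\zeta\cdot j/t}$. Since $T_fE_\zeta=E_\zeta T_{f(\cdot+\zeta/t)}$,
$$J_b=\int g(\zeta)e^{-\mathrm i\zeta\cdot b}\,E_\zeta\,T_{a_\zeta e^{-\mathrm it\omega}}\,\mathrm d\zeta,$$
where
$$a_\zeta(\theta)=\chi(\theta)\chi(\theta+\zeta/t)\,e^{-2\mathrm it[\omega(\theta+\zeta/t)-\omega(\theta)]}.$$
Every $\theta$-derivative of $t[\omega(\theta+\zeta/t)-\omega(\theta)]$ is $O(|\zeta|)$, uniformly in $t$. Hence $\|a_\zeta\|_{C^{N_0}}\le C(1+|\zeta|)^{N_0}$, and (F2) gives $|J_b(i,j)|\le Ct^{-3/2}$. This proves (9) when $\Delta=\max\{\Delta_b(i),\Delta_b(j)\}$ is at most $4\Lambda+8$.

For larger $\Delta$, use
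$$J_b(i,j)=\sum_l\overline{k_{2t}(l-i)}\,\varphi_b(l)\,k_t(l-j).$$
There are $O(t^3)$ nonzero terms. In each, one of $|l-i|$ and $|l-j|$ is at least $t(\Delta-4)\ge t\Delta/2\ge2\Lambda t$. All coefficients are bounded by $\max|\chi|$, so (F1) gives $|J_b(i,j)|\le Ct^3(t\Delta)^{-8}$. This proves (9).

Now set $p_1=U^{-t}p$, $p_2=U^{-2t}p$ and $m_{a,b}=\sum_j\Delta_b(j)^{-4}|p_a^j|$ for $a=1,2$. Since $T_\chi p=T_\chi U^tp_1=T_\chi U^{2t}p_2$, (9) yields
$$\sum_j\varphi_b(j)|(T_\chi p)^j|^2=\langle p_2,J_bp_1\rangle\le Ct^{-3/2}m_{1,b}m_{2,b}.$$
The cube $\{j:j/t-b\in[0,1)^3\}$ contains $t^3$ points. By the Cauchy–Schwarz inequality, the $\ell^1$ norm of $T_\chi p$ on this cube is at most $Ct^{3/4}(m_{1,b}+m_{2,b})$. Summing over $b$ and using $\sum_b\Delta_b(j)^{-4}\le C$ gives (7). ∎

### 4.2 Feasibility for identical subsystems

**Definition 6.** A lattice with $d=3$ is *dispersive* if there are a nonempty open set $\Theta\subset\mathbb T^3$ and a smooth $\omega:\Theta\to\mathbb R$ such that, for all $\theta\in\Theta$, $e^{\mathrm i\omega(\theta)}$ is an eigenvalue of $\hat A(\theta)$ and $\det\nabla^2\omega(\theta)\ne0$.

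For $\nu\in\{1,\infty\}$, consider the following property of a lattice.

**(P$_\nu$)** For every $\eta>0$ there is an $L$ such that, for every $x_0\in\ell^\nu(\mathbb Z^d;\mathbb C^n)$, equation (4) has a solution with $\|v_t\|_\nu\le\eta\|x_0\|_\nu$ for all $t$.

**Proposition 7.** Let $d\le3$, and let $\hat A(\theta)$ have spectral radius at most one for all $\theta$. Then (P$_\infty$) holds. Property (P$_1$) holds if $d\le2$, or if $d=3$ and the lattice is not dispersive.

**Proof.** Suppose that (P$_\nu$) fails for some $\eta>0$. We construct a summable backward trajectory of the adjoint system, reduce it to a scalar mode, and apply Lemma 5.

*Step 1: Duality.* Let $Y=\ell^1(\mathbb Z^d;\mathbb C^n)$ if $\nu=\infty$. If $\nu=1$, let $Y=c_0(\mathbb Z^d;\mathbb C^n)$, the space of sequences tending to zero with the maximum norm. In both cases, $\ell^\nu$ is the dual of $Y$. Put $F(\theta)=\hat A(\theta)^*$, so that $A^*=T_F$.

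For each $L$, the set of all $\sum_{t<L}A^{L-1-t}v_t$ with $\|v_t\|_\nu\le\eta$ is convex and weak-star compact. It misses $-A^Lx_0$ for some $x_0$ with $\|x_0\|_\nu=1$. By the Hahn–Banach theorem, there is a $p\in Y$ such that, after normalisation,
$$1=\|T_F^Lp\|>\eta\sum_{k=0}^{L-1}\|T_F^kp\|.$$
Set $q^{(L)}_s=T_F^{L-s}p$ for $0\le s\le L$, and $q^{(L)}_s=0$ for $s>L$.

Fix a free ultrafilter $\mathfrak u$ on $\mathbb N$. Let $X$ be the ultrapower of $Y$, that is, the space of bounded sequences $(p^{(L)})_L$ in $Y$ with the seminorm $\lim_{\mathfrak u}\|p^{(L)}\|$, modulo its null space. Each $T_f$ acts termwise on $X$, with norm at most $\|f\|_{\mathcal A}$. The classes $q_s$ of $(q_s^{(L)})_L$ satisfy $\|q_0\|=1$ and
$$q_s=T_Fq_{s+1}\quad(s\ge0),\qquad\sum_{s\ge0}\|q_s\|<\infty.\tag{10}$$
We call a sequence $q=(q_s)$ in $X$ with (10) an *orbit*. Applied to each $q_s$, the operators $T_F$ and $T_f$, for smooth scalar $f$, map orbits to orbits.

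*Step 2: Frequencies of an orbit.* We use the Beurling spectrum. Define the compact set $\operatorname{sp}(q)\subseteq\mathbb T^d$ by declaring $\theta\notin\operatorname{sp}(q)$ if some smooth scalar $f$ satisfies $f(\theta)\ne0$ and $T_fq=0$. Directly from this definition:

- $\operatorname{sp}(T_fq)\subseteq\operatorname{sp}(q)\cap\operatorname{supp}f$ and $\operatorname{sp}(T_{F-fI}q)\subseteq\operatorname{sp}(q)$;
- $T_fq\ne0$ if $f$ is nonzero at a point of $\operatorname{sp}(q)$.

Furthermore,
$$T_\psi q=q\quad\text{if $\psi$ is smooth and equals one near }\operatorname{sp}(q).\tag{11}$$
Indeed, finitely many sets $\{f_a\ne0\}$ with $T_{f_a}q=0$ cover $\operatorname{supp}(1-\psi)$. Thus $1-\psi$ is a smooth multiple of $\sum_a|f_a|^2$, and $T_{1-\psi}q=0$. Taking $\psi=0$ shows that a nonzero orbit has nonempty spectrum.

*Step 3: Localisation to one cell.* Cover $\mathbb T^d$ by finitely many charts $\tau_b=\tan((\theta_b-\theta_b^0)/2)$, $b=1,\dots,d$. In each chart, $F$ is rational in $\tau$. Order its eigenvalues $\lambda_1,\dots,\lambda_n$ lexicographically, with multiplicity. Their real and imaginary parts are semialgebraic. By (F3), there are finitely many cells on each of which every $\lambda_a$ is analytic, with either $|\lambda_a|<1$ throughout or $|\lambda_a|=1$ throughout.

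On an open cell with $|\lambda_a|=1$, the Hessian of $\arg\lambda_a$ with respect to $\theta$ is semialgebraic. This follows from $\nabla\arg\lambda_a=\operatorname{Im}(\nabla\lambda_a/\lambda_a)$ and $\partial_{\theta_b}=\frac12(1+\tau_b^2)\partial_{\tau_b}$. Refining the decomposition according to the minors of these Hessians, we may assume that they have constant rank on each open cell.

Every cell is a countable union of compact sets. By Baire's theorem, some cell $Z$ contains a nonempty relatively open subset of $\operatorname{sp}(q)$. Choose a point $\theta_*$ of this subset and an open ball $\Theta$ around it, so small that the following hold.

- We have $\operatorname{sp}(q)\cap\Theta\subseteq Z$.
- On $Z\cap\Theta$, each $\lambda_a$ agrees with a smooth function $\mu_a$ on $\mathbb T^d$. Either $\max|\mu_a|<1$, or $\mu_a=e^{\mathrm i\omega_a}$ with $\omega_a$ smooth and real. To obtain $\mu_a$, extend $\lambda_a$ or its argument locally and multiply by a cutoff.
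- If $\dim Z=3$, then $\Theta\subseteq Z$. If in addition $\nabla^2\omega_a$ has rank at most two on $\Theta$, then $-\nabla\omega_a(\Theta)$ lies in a graph as in Lemma 5(ii). This uses the constant rank theorem.

Replace $q$ by $T_fq$, where $f(\theta_*)\ne0$ and $\operatorname{supp}f\subset\Theta$. Then $q\ne0$, and $\operatorname{sp}(q)$ is a compact subset of $Z\cap\Theta$. If $\dim Z\le2$, take the functions $\psi_t$ of Lemma 5(i) for the set $\operatorname{sp}(q)$. If $\dim Z=3$, take a real smooth $\chi$ supported in $\Theta$ and equal to one near $\operatorname{sp}(q)$.

*Step 4: Reduction to one eigenvalue.* By the Cayley–Hamilton theorem, $G=\prod_a(F-\mu_aI)$ vanishes on $Z\cap\Theta$. We claim that $T_{G^3}q=0$. If $\dim Z\le2$, then (11) and Lemma 5(i) give $T_{G^3}q_s=T_{\psi_tG^3}q_s\to0$ for each $s$. If $\dim Z=3$, the claim follows from (11) and $\chi G=0$.

Apply the $3n$ factors of $T_{G^3}$ to $q$ one at a time, and let $q'$ be the last nonzero orbit obtained, possibly $q$ itself. Then $\operatorname{sp}(q')\subseteq\operatorname{sp}(q)$, and $T_Fq'=T_\mu q'$ for some $\mu\in\{\mu_1,\dots,\mu_n\}$. Fix $s$ with $q'_s\ne0$. By (10),
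$$q'_s=T_{\mu^t}q'_{s+t}\qquad(t\ge1).\tag{12}$$

*Step 5: Contradiction.* We have $\|q'_s\|\le Ct\|q'_{s+t}\|$ in each of the following cases.

- If $\max|\mu|<1$, then $\|\mu^t\|_{\mathcal A}\le C\|\mu^t\|_{C^4}$ is bounded in $t$.
- If $\mu=e^{\mathrm i\omega}$ and $\dim Z\le2$, insert $\psi_t$ in (12) by means of (11), and use Lemma 5(i).
- If $\mu=e^{\mathrm i\omega}$, $\dim Z=3$ and $\operatorname{rank}\nabla^2\omega\le2$ on $\Theta$, insert $\chi$ and use Lemma 5(ii).

Since $\sum_t1/t=\infty$, these cases contradict the summability of $q'$.

In the remaining case, $d=3$ and $\mu=e^{\mathrm i\omega}$ with $\det\nabla^2\omega\ne0$ on $\Theta$. The lattice is then dispersive, with phase $-\omega$. This proves the assertion for $\nu=1$.

For $\nu=\infty$, inequality (7) applies to each component of an element of $Y=\ell^1$, and therefore passes to $X$. By (12), $q'_{s+t}=U^{-t}q'_s$. By (11), $T_\chi q'_s=q'_s$. Hence
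$$t^{-3/4}\|q'_s\|\le C\big(\|q'_{s+t}\|+\|q'_{s+2t}\|\big).$$
The right-hand side is summable in $t$, whereas the left-hand side is not. ∎

We can now prove the main result.

**Theorem 8.** Consider a lattice with $d\le3$.

(a) It is scalably feasible if and only if, for every $\theta\in\mathbb T^d$,
$$(\hat A(\theta),\hat B(\theta))\text{ is stabilisable and }\hat A(\theta)\text{ has spectral radius at most one.}\tag{13}$$

(b) Suppose that (13) holds. If $d\le2$, the lattice is linearly scalably feasible. If $d=3$, it is linearly scalably feasible if and only if it is not dispersive.

**Proof.** *Necessity of (13).* Let the lattice be scalably feasible, and let $h^*\hat A(\theta)=\lambda h^*$ with $|h|=1$ and $|\lambda|\ge1$. Fix $\delta$ and a corresponding $L$. Choose $\theta_S\in(2\pi/S)\mathbb Z^d$ with $\theta_S\to\theta$.

Steering the real and imaginary parts of $x^j_0=he^{\mathrm ij\cdot\theta_S}$ separately gives a complex trajectory with $\|u_k\|_\infty\le2\delta$ and $\|x_L\|_\infty\le2\delta$. The averages $\tilde x_t=M^{-1}\sum_je^{-\mathrm ij\cdot\theta_S}x^j_t$, with $\tilde u_t$ defined likewise, satisfy
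$$\tilde x_{t+1}=\hat A(\theta_S)\tilde x_t+\hat B(\theta_S)\tilde u_t,\qquad\tilde x_0=h.$$
Multiply the solution formula by $h^*$ and let $S\to\infty$. This gives
$$|\lambda|^L\le2\delta\Big(1+|h^*\hat B(\theta)|\sum_{k=0}^{L-1}|\lambda|^k\Big).$$
If $h^*\hat B(\theta)=0$, then $1\le2\delta$. If $|\lambda|>1$, then $1\le2\delta\big(1+|\hat B(\theta)|/(|\lambda|-1)\big)$. Both are false for small $\delta$, so (13) follows from the Hautus test.

*Sufficiency in (a) and (b).* We first show that (13) implies uniform stabilisability. The LQR gain with identity weights depends continuously on a stabilisable pair (Lancaster and Rodman, 1995). It thus defines a continuous stabilising gain on $\mathbb T^d$, with conjugate values at $\theta$ and $-\theta$.

A sufficiently close Fejér mean $\hat K$ is a trigonometric polynomial with real coefficients that is stabilising for every $\theta$. By compactness and Cauchy's integral formula, $\max_\theta|(\hat A+\hat B\hat K)^t|\le C\rho_0^t$ for some $\rho_0<1$. This power has $O((1+t)^d)$ nonzero Fourier coefficients. Hence its $\mathcal A$-norm decays exponentially, and Lemma 4 applies with $K=T_{\hat K}$.

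Given a real $x_0$ on $\mathcal V$, extend it periodically to $\mathbb Z^d$. By (P$_\infty$) and after taking real parts, the set of real solutions of (4) with $\|v_t\|_\infty\le\eta\|x_0\|_\infty$ is nonempty, for an $L$ depending only on $\eta$. This set is convex, weak-star compact and invariant under translations by $S\mathbb Z^d$. By the Markov–Kakutani theorem, it contains a periodic solution. Lemma 4 now gives scalable feasibility.

If (P$_1$) holds, apply it to the $n$ coordinate vectors supported at $0\in\mathbb Z^d$. The real parts of the solutions form the columns of kernels $V_t$ with $\sum_j|V_t^j|\le n\eta$. Then $v_t=V_t*x_0$ is periodic, is linear in $x_0$, solves (4), and satisfies $\|v_t\|_\infty\le n\eta\|x_0\|_\infty$. Together with Lemma 4 and Proposition 7, this proves the positive assertions in (b).

*Necessity in (b).* Let the lattice be dispersive. On a small ball in $\Theta$ where $\hat A-e^{\mathrm i\omega}I$ has its maximal rank, there is a smooth unit vector $h(\theta)$ with $\hat A^*h=e^{-\mathrm i\omega}h$. Let $\chi\ne0$ be smooth and supported in this ball, and let $g_t\in\ell^1$ be the coefficient sequence of $\chi he^{\mathrm it\omega}$. Then $g_0\ne0$ and $g_t=A^*g_{t+1}$. By (F2),
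$$\sum_{t\ge1}\|g_t\|_\infty\le C\sum_{t\ge1}t^{-3/2}<\infty.\tag{14}$$
The periodisations $g^S_t$ on $\mathcal V$ satisfy the same recursion. Since $g_t\in\ell^1$, we have $\|g_t^S\|_\infty\to\|g_t\|_\infty$ for fixed $t$.

Suppose that linear maps $x_0\mapsto u_k$ achieve (3) for all $S$, with the same $\delta$ and $L$. Average each map over its conjugates by the translations of $\mathcal V$. This preserves (3) and turns the maps $x_0\mapsto u_k$ and $x_0\mapsto x_L$ into convolutions.

The induced $\ell^1$ and $\ell^\infty$ norms of a convolution are both equivalent to the sum of the absolute values of its kernel entries, with constants depending only on the local dimensions. Hence $\|u_k\|_1\le C\delta\|x_0\|_1$ and $\|x_L\|_1\le C\delta\|x_0\|_1$. Moreover,
$$\langle g^S_0,x_0\rangle=\langle g^S_L,x_L\rangle-\sum_{k=0}^{L-1}\langle g^S_{k+1},Bu_k\rangle .$$
Maximise the modulus over real $x_0$ with $\|x_0\|_1=1$, and let $S\to\infty$. We obtain
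$$\|g_0\|_\infty\le C\delta\sum_{t\ge1}\|g_t\|_\infty,$$
with $C$ independent of $\delta$ and $L$. By (14), this is impossible for small $\delta$. ∎

### 4.3 Feasibility for non-identical subsystems

Lemma 5(iii) relies on translation invariance. Without it, a network can keep focusing a wave at all times, and in three dimensions no controller can compensate for this.

**Theorem 9.**

(a) Let $d\le2$. Every uniformly stabilisable family for which $\sup_t\|A^t\|_2$ is uniformly bounded is linearly scalably feasible. As $\delta\to0$, one can take $L=O(\delta^{-2})$ for $d=1$ and $L=e^{O(1/\delta)}$ for $d=2$.

(b) For $d=2$, there is a family with orthogonal $A$ and $B=I$ for which (3) requires $L\ge2^{(1/\delta-1)/2}-2$.

(c) For $d=3$, there is a family with orthogonal $A$ and $B=I$ that is not scalably feasible. Each of its networks has a state with $\|x_0\|_\infty=12$ from which every admissible input gives $\sup_t\|x_t\|_\infty\ge\sqrt M/8$.

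The families in (b) and (c) are uniformly stabilisable, with $K=-A$.

**Proof.** (a) The vector $(A^tx)^i$ depends on at most $(2t+1)^d$ local states. Hence $\|A^t\|_\infty\le C/a_t$, where $a_t=(2t+1)^{-d/2}$. With $\sigma_L=\sum_{t=1}^La_t$, the linear choice
$$v_t=-\frac{a_{t+1}}{\sigma_L}A^{t+1}x_0$$
solves (4), and $\|v_t\|_\infty\le C\|x_0\|_\infty/\sigma_L$. The sum $\sigma_L$ has order $\sqrt L$ for $d=1$ and order $\log L$ for $d=2$. The claim follows from Lemma 4.

(b), (c) We use a version of the H-tree layout from circuit design. Let $d\in\{2,3\}$, $k\ge1$ and $S=2^{k+1}$. For $0\le l\le k$, the nodes of level $l$ are the $2^{(k-l)d}$ points of $\{1,\dots,S-1\}^d$ whose coordinates are all odd multiples of $2^l$. A node $a$ of level $l+1$ is the unique parent of the $2^d$ nodes $a+2^l\sigma$, $\sigma\in\{\pm1\}^d$.

Join each of these children to $a$ by a *path of level $l$*, which has $d2^l$ unit steps and changes one coordinate after the other. Regarding interior points of different paths as different vertices, we obtain a tree drawn in $\mathcal V$.

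Every point on a path of level $l$ has a coordinate that is an odd multiple of $2^l$ or of $2^{l+1}$. A site therefore lies on paths of at most $2d$ levels. Paths of level $l$ with different parents are disjoint, since each stays within distance $2^l$ of its parent and the parents are at least $2^{l+2}$ apart. Thus a site lies on at most $2d\cdot2^d$ paths, and at most $n=d2^{d+2}$ directed edges of the tree start there.

Assign one scalar state to each directed edge, and store it at the site where the edge starts. At each vertex, the next values on the outgoing edges are an orthogonal transformation of the current values on the incoming edges:

- Interior vertices of paths pass the values on, and the leaves and the root reflect them.
- At every other node, choose an orthogonal transformation with the following property. If each child sends $1$ and the parent sends $0$, then the node sends $2^{d/2}$ to the parent and $0$ to each child.

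Add constant states so that every site has exactly $n$ states, and set $B_{ii}=C_{ii}=I$ and $D_{ii}=0$. This is a network of the form (1), with $A$ orthogonal and $B=I$.

Let $p_0$ equal one on every edge leaving a leaf and zero elsewhere. Then $\|p_0\|_\infty=1$ and $\|p_0\|_2^2=2^{kd}$. Set $p_t=A^tp_0$ and $t_l=d(2^l-1)$. For $t_l\le t<t_{l+1}$ and $l<k$, the vector $p_t$ has one entry $2^{ld/2}$ on each path of level $l$ and no other nonzero entry. Hence
$$\|p_t\|_1\le2^{kd}\,2^{-ld/2}.$$
Orthogonality gives $\langle p_{t+1},x_{t+1}\rangle=\langle p_t,x_t\rangle+\langle p_{t+1},u_t\rangle$. For $x_0=Rp_0$ and every admissible input, it follows that
$$\|x_t\|_\infty\ge2^{ld/2}\Big(R-d\sum_{s=0}^l2^{s(1-d/2)}\Big),\qquad t_l\le t<t_{l+1},\ l<k.\tag{15}$$

For $d=2$, let $L$ be a horizon for $\delta$. Take $R=1/\delta$, a network with $t_k>L$, and $l$ with $t_l\le L<t_{l+1}$. Then (3) and (15) give $R-2(l+1)\le1$. Therefore $L\ge t_l\ge2^{(R-1)/2}-2$.

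For $d=3$, the subtracted term in (15) is less than $3/(1-2^{-1/2})<11$. With $R=12$, we obtain $\|x_t\|_\infty>2^{3l/2}\ge1$ for all $t<t_k$. Since $k$ is arbitrary, no horizon achieves (3) with $\delta=1/12$. For $l=k-1$, the lower bound $2^{3l/2}$ equals $\sqrt M/8$. ∎

### 4.4 Recursive feasibility and exponential stability

It remains to show that scalable feasibility can be turned into a distributed data-driven controller. The next result holds for any $d$ and does not require identical subsystems.

**Theorem 10.** Consider a scalably feasible family that satisfies items 1 and 2 of Assumption 1. For every $R>0$ there are $L$, $W$ and $c>0$, independent of the network, with the following property. If item 3 of Assumption 1 holds for this $L$ and $\|\xi_0\|_\infty\le R$, then all problems (5) in Algorithm 1 are feasible, the applied input is admissible, and
$$\|x_t\|_\infty\le c\,2^{-t/L}\|\xi_0\|_\infty\qquad(t\ge0).$$

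**Proof.** There is a uniform constant $c_1>0$ such that $n$ steps of zero input from a state $x$ produce an extended state of norm at most $c_1\|x\|_\infty$. Choose $\delta>0$ with $c_{\mathrm o}\delta\le1/R$ and $c_1c_{\mathrm o}\delta\le1/4$. Let $L_0$ be the corresponding horizon in Definition 3, and set $L=L_0+n$.

Consider a planning time $t$, and put $\gamma_t=\|\xi_t\|_\infty/R$. Take an input achieving (3) from $x_t$ in $L_0$ steps, followed by $n$ zero inputs. By (2) and Lemma 2, the resulting trajectory gives a feasible point of every problem (5) with $\gamma=\gamma_t$. All optimal values are therefore at most $\gamma_t$, and (6) yields
$$\|u_{t+k}\|_\infty\le\gamma_t,\qquad0\le k<L.\tag{16}$$

Fix $i\in\mathcal V$ and let $W\ge L$. Signals in (1) travel at most one hop per step. Hence
$$\xi^i_{t+L}=\sum_{\operatorname{dist}(j,i)\le L}\big(\Phi_{ij}x^j_t+\Psi_{ij}u^j_{[t,t+L-1]}\big)\tag{17}$$
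for suitable matrices, and this formula uses only the equations of the subsystems within distance $L$ of $i$. Changing each input vector by at most $\varepsilon$ changes (17) by at most $c_L\varepsilon$, where $c_L$ is independent of the network and of $W$.

For $b\in i+Q_{W-L}$, all these subsystems belong to $\mathcal P_b$. By Lemma 2 and observability, their predictions in problem $b$ obey (1) and start from the true states $x^j_t$. Thus (17), evaluated at the inputs $\bar u^j(b)$, equals the terminal window of subsystem $i$ predicted in problem $b$. Its norm is at most $R\gamma_t/4$. By convexity, the same bound holds for (17) evaluated at
$$\tilde u^j=\frac1{(2(W-L)+1)^d}\sum_{a\in Q_{W-L}}\bar u^j(i+a).$$

Write $j=i+e$ with $e\in Q_L$. Since $Q_{W-L}-e\subseteq Q_W$, the terms defining $\tilde u^j$ form a subcollection of the terms in (6). Their share is at least $1-dL/W$. Consequently $|u^j_{t+k}-\tilde u^j_k|\le2\gamma_tdL/W$, and
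$$|\xi^i_{t+L}|\le\gamma_t\Big(\frac R4+\frac{2dLc_L}W\Big).$$
For $W\ge\max\{L,8dLc_L/R\}$, we conclude that $\|\xi_{t+L}\|_\infty\le\frac12\|\xi_t\|_\infty$.

By induction, $\gamma_t\le1$ at all planning times, so the input is admissible by (16). Finally, (1), (2) and (16) give $\|x_{t+k}\|_\infty\le C\|\xi_t\|_\infty$ for $0\le k<L$, which proves the decay estimate. ∎

Preceding Algorithm 1 by $n$ steps of zero input gives the same conclusion for any prescribed ball of initial states.

## 5. Example

Consider undamped masses, each connected by springs to its $2d$ nearest neighbours:
$$x^i_{t+1}=\begin{bmatrix}2-2d\kappa&-1\\1&0\end{bmatrix}x^i_t+\begin{bmatrix}1\\0\end{bmatrix}\Big(u^i_t+\kappa\sum_{j\in\mathcal N_i}y^j_t\Big),\qquad y^i_t=\begin{bmatrix}1&0\end{bmatrix}x^i_t,$$
where $0<\kappa<1/d$. The subsystems are controllable and observable, and $(\hat A(\theta),\hat B(\theta))$ is controllable for every $\theta$. The eigenvalues of $\hat A(\theta)$ are $e^{\pm\mathrm i\omega(\theta)}$, with
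$$\cos\omega(\theta)=1-\kappa\sum_{a=1}^d(1-\cos\theta_a).$$
Hence (13) holds, although $\hat A(0)$ has a Jordan block. For $d\le3$, Theorems 8 and 10 show that Algorithm 1, given sufficiently exciting data, stabilises any prescribed ball uniformly in $M$. For $d\le2$, the lattice is also linearly scalably feasible.

For $d=3$ and $\theta=(\pi,\pi,\pi)$, we have $\cos\omega=1-6\kappa\in(-1,1)$ and $\nabla^2\omega=-(\kappa/\sin\omega)I$. The lattice is therefore dispersive, however weak the springs are. By Theorem 8(b), there is a radius $R$ for which no linear controllers respect the input bounds on $\|x_0\|_\infty\le R$ and achieve a decay estimate independent of $M$.

Condition (13) can also fail in simple cases. If the chain in the example of Köhler et al. (2022) is closed to a ring, then $\det\hat A(\pi)=1.05$. That lattice is not scalably feasible, so a restriction on the size of the initial states is unavoidable there.

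## 6. Conclusion

For identical subsystems on periodic grids of dimension at most three, the spectral condition (13) decides whether every bound on the local initial states admits a feasible horizon independent of the network size. In three dimensions, dispersion rules out linear control but not MPC, whereas non-identical lossless subsystems can rule out every controller. Under Assumption 1, scalable feasibility yields a non-iterative data-driven scheme with size-independent guarantees.

The proof of Proposition 7 is by contradiction and gives no explicit bound on the horizon. Such bounds remain open, as do lattices with boundaries and lattices with $d\ge4$. We have also not addressed noisy data, or whether one exchange with neighbours per time step can give the same semi-global guarantees.

## References

Allibhoy, A. and Cortés, J. (2021). Data-based receding horizon control of linear network systems. *IEEE Control Systems Letters*, 5(4).

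Amo Alonso, C., Yang, F., and Matni, N. (2022). Data-driven distributed and localized model predictive control. *IEEE Open Journal of Control Systems*, 1.

Bamieh, B., Paganini, F., and Dahleh, M.A. (2002). Distributed control of spatially invariant systems. *IEEE Transactions on Automatic Control*, 47(7).

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Brenner, P., Thomée, V., and Wahlbin, L.B. (1975). *Besov Spaces and Applications to Difference Methods for Initial Value Problems*. Springer.

Dunbar, W.B. (2007). Distributed receding horizon control of dynamically coupled nonlinear systems. *IEEE Transactions on Automatic Control*, 52(7).

Floréen, P., Kaski, P., Musto, T., and Suomela, J. (2008). Approximating max-min linear programs with local algorithms. In *Proc. IEEE International Parallel and Distributed Processing Symposium*.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

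Köhler, M., Berberich, J., Müller, M.A., and Allgöwer, F. (2022). Data-driven distributed MPC of dynamically coupled linear systems. *IFAC-PapersOnLine*, 55(30), 365–370.

Lancaster, P. and Rodman, L. (1995). *Algebraic Riccati Equations*. Oxford University Press.

Lin, Z. and Saberi, A. (1995). Semi-global exponential stabilization of linear discrete-time systems subject to input saturation via linear feedbacks. *Systems & Control Letters*, 24(2).

Priola, E. and Zabczyk, J. (2003). Null controllability with vanishing energy. *SIAM Journal on Control and Optimization*, 42(3).

Seeger, A., Sogge, C.D., and Stein, E.M. (1991). Regularity properties of Fourier integral operators. *Annals of Mathematics*, 134(2).

Sontag, E.D. (1984). An algebraic approach to bounded controllability of linear systems. *International Journal of Control*, 39(1).

van Neerven, J.M.A.M. (2005). Null controllability and the algebraic Riccati equation in Banach spaces. *SIAM Journal on Control and Optimization*, 43(4).

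Willems, J.C., Rapisarda, P., Markovsky, I., and De Moor, B. (2005). A note on persistency of excitation. *Systems & Control Letters*, 54(4).

Yang, Y., Sontag, E.D., and Sussmann, H.J. (1997). Global stabilization of linear discrete-time systems with bounded feedback. *Systems & Control Letters*, 30(5).

Yu, J. and Ho, D. (2020). Achieving performance and safety in large scale systems with saturation using a nonlinear system level synthesis approach. arXiv:2006.12766.

Zaker, M., Mironchenko, A., Nejati, A., and Lavaei, A. (2026). Data-driven stabilizing controller design for linear infinite networks. arXiv:2606.17509.

Zheng, A. and Morari, M. (1995). Stability of model predictive control with mixed constraints. *IEEE Transactions on Automatic Control*, 40(10).
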